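# Anytime-Valid Winner Certification for Arbitrarily Many Inhomogeneous Counting Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments that compare counts among many arms usually end by naming a winner. Sequential methods that justify this decision typically assume that the arms' rates stay proportional over time, and pay a penalty that grows with the number of arms. We show that neither is needed. Consider any number of independent Poisson processes with arbitrary time-varying intensities. The probability that an arm which is not the best so far ever has $a$ events, while no other arm has more than $m$, is at most the two-sided sign-test $p$-value for $a$ against $m$. This bound is attained, and it yields a sequential $p$-value computed from the two largest counts alone. We then give an exact integral test for the price of testing at every count. If the top two arms have $s$ events between them, the critical lead is $\sqrt{s\log s}$, and the Dirichlet Bayes factor lies just on the wrong side of the boundary. Under proportional intensities, every monotone two-arm sequential test keeps its exact level for any number of arms. If intensities may react to the counts, no threshold works uniformly in the number of arms.

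## 1 Introduction

An experimenter who watches counts accumulate on $d$ arms wants to know whether the arm in front really is the best. Three things make this difficult. The counts are inspected continuously, the candidate is selected by the same data that must certify it, and the rates change during the experiment.

Lindon and Malek (2022) handle all three by assuming that time acts on every arm through one common factor. The labels of successive events are then i.i.d. multinomial, and a Dirichlet mixture gives a confidence sequence for all contrasts. This solution has two costs. On the log-likelihood scale, the confidence set after $n$ events has radius about $\frac{d-1}{2}\log n$. Moreover, novelty effects, arm-specific delays and changes in the ranking all violate the assumption.

This paper removes both costs for the problem of certifying a winner. The main result, Theorem 2.1, is a sharp finite-sample inequality that holds for every $d$ and all intensity functions. Under it, the worst case among all such experiments is a fair coin.

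We also determine how the time dynamics affect the lead required by a rule that tests at every count and is valid for every $d$. With $s$ the sum of the two largest counts, there are three regimes.

| Intensities | Critical lead | Result |
|---|---|---|
| Proportional | $\sqrt{2s\log\log s}$, as for two arms | Theorem 4.1 |
| Arbitrary, but not influenced by the counts | $\sqrt{s\log s}$ | Theorem 3.1 |
| Allowed to react to the counts | No threshold suffices | Proposition 5.1 |

For a single analysis at a fixed sample size, it is known that the winner need only be compared with the runner-up (Gutmann and Maymin, 1987; Hung and Fithian, 2019). Appendix A.1 reviews this work and the sequential literature. All proofs are in the appendix.

### 1.1 Motivating Applications

#### 1.1.1 Conversion Experiments with Many Variants

Suppose visitors arrive as an inhomogeneous Poisson process and are split evenly among many signup pages. Each visitor converts at most once, independently of the others. The conversion probability and the density of the delay may depend arbitrarily on the page and the arrival time. The conversions on the different pages then form independent Poisson processes (Kingman, 1993). Their intensities are generally not proportional: a page that converts quickly may be ahead in the first week and behind in the third. A meaningful claim at time $t$ is that one page has the largest expected number of conversions so far.

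#### 1.1.2 Canary Tests with Many Builds

When several builds run side by side, an engineer may want the one with the fewest errors, or the one with the most. A memory leak makes the error rate of one build rise, while a cold cache makes that of another fall. A common time factor describes neither.

## 2 A Sequential Test for the Leading Arm

Let $N_1,\dots,N_d$, with $d\ge2$, be independent Poisson counting processes with mean functions $\Lambda_j(t)=\mathbb E N_j(t)$. We assume only that each $\Lambda_j$ is finite, continuous and nondecreasing, with $\Lambda_j(0)=0$. Intensities driven by an external random environment are covered by conditioning on that environment. Known unequal traffic shares can be equalized by thinning, at the cost of the discarded events.

Write $A(t)\ge B(t)$ for the two largest counts. When $A(t)>B(t)$, the arm $j$ with count $A(t)$ is the *leader*. A *certificate* at time $t$ asserts that
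$$\Lambda_j(t)>\max_{k\ne j}\Lambda_k(t).$$
Otherwise the certificate is *false*, so ties count as errors. The best arm may change any number of times.

The construction has three steps. Step 1: bound the error over all times for one level of the runner-up's count. Step 2: combine levels into a sequential $p$-value. Step 3: check that no power is lost to first order.

For integers $a>m\ge0$, define the two-sided sign-test $p$-value
$$p(a,m)=2\,\mathbb P\big(\mathrm{Bin}(a+m,\tfrac12)\ge a\big).$$

**Theorem 2.1.** *Fix integers $a>m\ge0$. The following hold for every $d$ and all mean functions.*

*(a) For every $\kappa\ge1$,*
$$\mathbb P\Big(\exists\,t,j:\ N_j(t)\ge a,\ \max_{k\ne j}N_k(t)\le m,\ \Lambda_j(t)\le\kappa\max_{k\ne j}\Lambda_k(t)\Big)\le 2\,\mathbb P\Big(\mathrm{Bin}\big(a+m,\tfrac{\kappa}{1+\kappa}\big)\ge a\Big).$$
*For $\kappa=1$ the right side is $p(a,m)$.*

*(b) For the arm with the fewest events,*
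$$\mathbb P\Big(\exists\,t,j:\ N_j(t)\le m,\ \min_{k\ne j}N_k(t)\ge a,\ \Lambda_j(t)\ge\min_{k\ne j}\Lambda_k(t)\Big)\le p(a,m).$$

*Equality holds in (b), and in (a) with $\kappa=1$, for two arms with equal unbounded mean functions.*

The proof is in Appendix A.3. Taking $\kappa>1$ certifies a prescribed minimum lift over every rival. We use (a) with $\kappa=1$ from now on. Step 2 is a union bound over levels, in which the arms play no part.

**Corollary 2.2.** *Fix integers $0\le m_0<m_1<\cdots$ and weights $w_i>0$ with $\sum_i w_i\le1$. With $\min\emptyset=\infty$, let*
$$P(t)=\min\big\{p(A(t),m_i)/w_i:\ B(t)\le m_i<A(t)\big\}.$$
*Then for every $d$, all mean functions and all $u\in(0,1)$,*
$$\mathbb P\big(\exists\,t:\ P(t)\le u\text{ and the certificate at }t\text{ is false}\big)\le u.$$

Monitoring may continue after a certificate is issued, and a different arm may be certified later. With probability at least $1-u$, every certificate is true at the time it is issued.

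For Step 3, define the two-arm log-likelihood ratio statistic
$$J(a,m)=a\log\frac{2a}{a+m}+m\log\frac{2m}{a+m},\qquad 0\log 0=0.$$

**Corollary 2.3.** *Suppose $m_{i+1}/m_i\to1$ and $\log(1/w_i)=o(m_i)$. Suppose also that $\sum_k\Lambda_k(t)\to\infty$ and $\Lambda_j(t)/\sum_k\Lambda_k(t)\to\theta_j$, where $\theta_1>\theta_2\ge\dots\ge\theta_d$ and $\theta_2>0$. Let $n_u$ be the total number of events when $P(t)\le u$ first holds. Then*
$$\limsup_{u\to0}\frac{n_u}{\log(1/u)}\le\frac1{J(\theta_1,\theta_2)}\qquad\text{a.s.}$$

Both corollaries are proved in Appendix A.4. The constant $1/J(\theta_1,\theta_2)$ is the one in the lower bound on expected sample size for i.i.d. multinomial data (Shah et al., 2020; Jain et al., 2022). To first order, the test is as fast as the best procedure that assumes stationarity.

### 2.1 Worked Example

Take the single level $m=1$ and $u=0.05$. Since $p(a,1)=(a+2)/2^a$, we have $p(8,1)\approx0.039$. An arm that reaches 8 events before any other reaches 2 can therefore be certified, however many arms there are. With 1001 arms, one-sided pairwise tests at the Bonferroni level $u/1000$ would require 18 events. At large $m$, the corresponding leads are 1.96 and 3.89 standard deviations.

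Adding arms creates more chances for a lucky leader, but it also raises the count of the runner-up. Theorem 2.1 says that the second effect always pays for the first, even when the intensities are scheduled to defeat the test.

## 3 Inhomogeneous Poisson Processes Tested at Every Count

Corollary 2.2 rounds the runner-up's count up to a grid. Likelihood ratio and Bayes factor rules use a boundary that varies smoothly with the counts. We now determine which such boundaries are valid.

Let $\beta:\{0,1,\dots\}\to[0,\infty)$ be nondecreasing. The *threshold rule* $\beta$ issues a certificate whenever
$$A(t)>B(t)\quad\text{and}\quad J(A(t),B(t))\ge\beta(B(t)).$$
Let $R(\beta)$ be the supremum, over all $d$ and all mean functions, of the probability that this rule ever issues a false certificate.

**Theorem 3.1.** *If*
$$\sum_{m\ge2}\frac{e^{-\beta(m)}}{\sqrt m\,\log m}<\infty,\tag{1}$$
*then $R(\beta+L)\to0$ as $L\to\infty$. If the series diverges, then $R(\beta+L)=1$ for every $L\ge0$.*

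The proof is in Appendix A.5. A threshold equal to
$$\tfrac12\log m+(1+\varepsilon)\log\log\log m$$
for large $m$ can thus be calibrated to any level by adding a constant when $\varepsilon>0$, and to no level when $\varepsilon=0$. Since $J(a,m)\approx(a-m)^2/(2s)$ with $s=a+m$, the critical lead is $\sqrt{s\log s}$.

The form of the series has a simple explanation. By changing the intensities, the environment can bring a fresh pair of tied arms to the front each time the counts grow by about $\sqrt{m\log m}$. Each pair is a new chance of error. The theorem shows that no schedule does essentially more damage than this one. Sparse grids in Corollary 2.2 avoid the cost by using much higher thresholds between grid points.

The critical boundary almost coincides with a familiar one. For two categories, a fair null and a symmetric prior with parameter $\alpha>0$, the Bayes factor of Lindon and Malek (2022) is
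$$O(a,m)=2^{a+m}\,\frac{\mathrm{Beta}(\alpha+a,\alpha+m)}{\mathrm{Beta}(\alpha,\alpha)}.$$

**Corollary 3.2.** *For every $\alpha>0$ and $u\in(0,1)$, the rule that certifies the leader when $O(A(t),B(t))\ge1/u$ has worst-case error probability 1 over all $d$ and all mean functions.*

The proof is in Appendix A.6. The failure is marginal. The partial sums of (1) grow only like $\log\log m$, and our construction needs an enormous number of arms.

## 4 Proportional Bernoulli and Poisson Processes

Now suppose that traffic is split evenly and that the success probabilities or intensities have the form $e^{\delta_j}\lambda(t)$. Lindon and Malek (2022) show that the labels of successive events are then i.i.d., with probabilities $\theta_j\propto e^{\delta_j}$. In this model there is no loss at all relative to two arms.

Call a set $\mathcal C\subset\{(a,m):a>m\ge0\}$ *monotone* if $(a,m)\in\mathcal C$ and $m\ge1$ imply $(a+1,m-1)\in\mathcal C$. Its *two-arm level* $u(\mathcal C)$ is the probability that the larger and smaller counts in an infinite sequence of fair coin tosses ever form a pair in $\mathcal C$.

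**Theorem 4.1.** *Let the labels be i.i.d. with probability vector $\theta$ on $d$ categories, and let $\mathcal C$ be monotone. The probability that the two largest counts ever lie in $\mathcal C$ while the leader is not the unique maximizer of $\theta$ is at most $u(\mathcal C)$. Equality holds for $\theta=(\frac12,\frac12,0,\dots,0)$.*

The proof is in Appendix A.7. The set $\{a>m,\ O(a,m)\ge1/u\}$ is monotone, and its two-arm level is at most $u$ by Ville's inequality. The rule that fails in Corollary 3.2 is therefore valid under proportionality, for every $d$. In particular, the factor $d-1$ can be deleted from the stopping rule of Jain et al. (2022). By the law of the iterated logarithm, the critical threshold in this model is $\log\log m$ to first order.

## 5 Processes with Feedback

Martingale arguments usually allow intensities to depend on the past, with $\Lambda_j(t)$ read as the integrated stochastic intensity. The results above cannot be extended in this way.

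**Proposition 5.1.** *If the intensities may be arbitrary predictable processes, then every threshold rule has worst-case error probability 1 over all $d$.*

The proof is in Appendix A.8.

## 6 Conclusion

A winner among any number of Poisson arms can be certified by a sign test on the two largest counts, with no model for how the rates evolve. At one level of the runner-up's count, the error bound is exactly that of two stationary arms. Testing at every count raises the critical lead to $\sqrt{s\log s}$, and proportionality lowers it to the two-arm value.

The certificates concern the expected counts accumulated so far and make no prediction about future rates. Outside the proportional model, our proofs use the Poisson assumption and independence among arms. The calibrating constant in Theorem 3.1 is not explicit, so Corollary 2.2 is the procedure to use in practice. Exact bounds for unequal traffic without thinning, and for the best $k$ arms under arbitrary intensities, are left open.

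## References

- Erdős, P. (1942). On the law of the iterated logarithm. *Annals of Mathematics* 43.
- Goldwasser, J., Fithian, W. and Hooker, G. (2025). Gaussian rank verification. arXiv:2501.14142.
- Gutmann, S. and Maymin, Z. (1987). Is the selected population the best? *Annals of Statistics* 15.
- Haddenhorst, B., Bengs, V. and Hüllermeier, E. (2021). Identification of the generalized Condorcet winner in multi-dueling bandits. *NeurIPS*.
- Hung, K. and Fithian, W. (2019). Rank verification for exponential families. *Annals of Statistics* 47.
- Jain, S. A. et al. (2022). PAC mode estimation using PPR martingale confidence sequences. *AISTATS*.
- Khosravi, H. and Huo, X. (2026). Rank confidence sequences: anytime-valid leaderboards. arXiv:2609.32211.
- Kingman, J. F. C. (1993). *Poisson Processes*. Oxford University Press.
- Lindon, M. and Kallus, N. (2024). Anytime-valid continuous-time confidence processes for inhomogeneous Poisson processes. arXiv:2410.09282.
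- Lindon, M. and Malek, A. (2022). Anytime-valid inference for multinomial count data. *NeurIPS*. arXiv:2011.03567.
- Ota, H., Iwase, N., Ichihara, Y., Komiyama, J. and Imaizumi, M. (2026). CITE: anytime-valid statistical inference in LLM self-consistency. arXiv:2605.05873.
- Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.
- Sarantsev, A. (2019). Comparison techniques for competing Brownian particles. *Journal of Theoretical Probability* 32.
- Shah, D., Choudhury, T., Karamchandani, N. and Gopalan, A. (2020). Sequential mode estimation with oracle queries. *AAAI*.
- Sood, A. (2025). Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065.
- Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley.

## A Appendix

### A.1 Review of Rank Verification and Sequential Selection

Gutmann and Maymin (1987) showed that, in suitable location families, a two-sided comparison of the top two observations verifies the winner. Hung and Fithian (2019) extended this to a class of exponential families that includes the multinomial. Goldwasser et al. (2025) and Sood (2025) treat more general Gaussian covariances. These results concern a single analysis.

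Our proof of Theorem 2.1 borrows their idea of comparing the probability that an arm wins falsely with the probability that it wins. The new steps are to make this comparison at an arm-specific random time, and to bound the second-largest mean at the moment when a second arm passes the level.

For i.i.d. labels, Shah et al. (2020) and Jain et al. (2022) identify the mode sequentially using union bounds over categories. Haddenhorst et al. (2021) avoid dependence on $d$ through the Dvoretzky–Kiefer–Wolfowitz inequality, with a margin that scales with the total count. Ota et al. (2026) certify a category specified in advance. Khosravi and Huo (2026) give simultaneous anytime-valid statements about all ranks.

The cumulative intensity is the estimand of Lindon and Kallus (2024), who construct confidence processes for two Poisson processes without assuming proportionality. Extending their product construction to $d$ arms adds one logarithmic penalty per arm.

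Theorem 3.1 is an analogue of the Kolmogorov–Erdős test (Erdős, 1942), with a different critical scale. The proof of Theorem 4.1 uses time reversal, as in ballot theorems (Takács, 1967). The observation that extra competitors shrink ranked gaps is familiar from competing particle systems (Sarantsev, 2019).

### A.2 Standard Estimates

Let $\Pi$ and $\Pi'$ be independent unit-rate Poisson processes. For $a>m$,
$$\frac{(a-m)^2}{2(a+m)}\le J(a,m)\le\frac{(a-m)^2}{4m},\qquad p(a,m)\le2e^{-J(a,m)}.\tag{2}$$
The first inequality is Pinsker's and the last is Chernoff's. The middle one, for $m\ge1$, follows by integrating $\partial_aJ=\log\big(1+\frac{a-m}{a+m}\big)\le\frac{a-m}{2m}$. We also use the Poisson tail bound
$$\mathbb P(|\Pi(v)-v|\ge x)\le2\exp\Big(-\frac{x^2}{2(v+x)}\Big).\tag{3}$$

For integer $n$, the difference $\Pi(n)-\Pi'(n)$ is a sum of $n$ i.i.d. centered variables with variance 2 and a finite moment generating function. Cramér's theorem (Petrov, 1975, Chapter VIII) gives, for each fixed $C$ and all large $n$,
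$$\mathbb P\big(\Pi(n)-\Pi'(n)\ge z\sqrt{2n}\big)\asymp z^{-1}e^{-z^2/2}\qquad\text{uniformly in }1\le z\le C\sqrt{\log n}.\tag{4}$$

### A.3 Proof of Theorem 2.1 (The Sign-Test Bound)

If $a=m+1$, the bounds are at least 1, so assume $a\ge m+2$. Write $N_j(t)=\Pi_j(\Lambda_j(t))$ with independent unit-rate Poisson processes $\Pi_j$. It suffices to bound the probabilities up to each finite horizon, and the mean functions may be changed after that horizon. We therefore assume that every $\Lambda_j$ tends to infinity.

Define
$$G(v)=\mathbb P(\Pi(v)\ge m+1),\qquad H(v)=\mathbb P(\Pi(v)\ge a),\qquad r(v)=\frac{H(v)}{G(v)},\quad r(0)=0.$$
The functions $G$ and $H$ are the distribution functions of the $\mathrm{Gamma}(m+1)$ and $\mathrm{Gamma}(a)$ laws. The density ratio $H'/G'$ is proportional to $v^{a-m-1}$, which is increasing. Hence $r$ is continuous and nondecreasing, and $(1-G)/(1-H)$ is nonincreasing.

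**Part (a).** Let
$$W_j=\Big\{t:\Lambda_j(t)\le\kappa\max_{k\ne j}\Lambda_k(t)\Big\}.$$
This set is deterministic and closed, and it contains 0. Call $(t,j)$ a *witness* if $t\in W_j$, $N_j(t)\ge a$ and $N_k(t)\le m$ for all $k\ne j$. Put
$$\sigma_j=\inf\{t:N_j(t)\ge m+1\},\qquad \tau_j=\min_{k\ne j}\sigma_k,\qquad t_j=\max\big(W_j\cap[0,\tau_j]\big).$$
The $\sigma_j$ are independent and have continuous distributions, so they are almost surely distinct. Let $\tau$ be the second smallest.

If $(t,j)$ is a witness, then $t<\tau_j$. Hence $t\le t_j$ and $N_j(t_j)\ge a$. The time $t_j$ depends only on the arms other than $j$. Given those arms, $N_j(t_j)$ is Poisson with mean $\Lambda_j(t_j)$. With $D_j=\{N_j(t_j)\ge m+1\}$, it follows that
$$\mathbb P(\text{arm }j\text{ has a witness})\le\mathbb E\,H(\Lambda_j(t_j))=\mathbb E\big[r(\Lambda_j(t_j))\,\mathbf 1_{D_j}\big].\tag{5}$$
On $D_j$ we have $\sigma_j\le t_j\le\tau_j$, so arm $j$ is the first to pass level $m$. The events $D_j$ are therefore almost surely disjoint, and $\tau_j=\tau$ on $D_j$.

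Let $V(t)$ be the second largest of $\Lambda_1(t),\dots,\Lambda_d(t)$. It is continuous, nondecreasing and unbounded. For $t\in W_j$ we have $\Lambda_j(t)\le\kappa V(t)$. Indeed, if $\Lambda_j(t)$ is maximal then $\max_{k\ne j}\Lambda_k(t)=V(t)$, and otherwise $\Lambda_j(t)\le V(t)$. Summing (5) over $j$ gives
$$\mathbb P(\text{a witness exists})\le\mathbb E\,r(\kappa V(\tau)).\tag{6}$$

For $v>0$, choose a deterministic time $s_v$ with $V(s_v)=v$. If $V(\tau)>v$, then $\tau>s_v$, so at most one arm has more than $m$ events at time $s_v$. Two specified arms have means at least $v$ at that time. Therefore
$$\mathbb P(V(\tau)>v)\le1-G(v)^2.$$
Since $r$ is nondecreasing and $G(v)\le G(\kappa v)$,
$$\mathbb E\,r(\kappa V(\tau))\le\int_0^\infty\frac{H(\kappa v)}{G(\kappa v)}\,2G(v)\,dG(v)\le2\int_0^\infty H(\kappa v)\,dG(v).$$

The last integral is the probability that a process of rate $\kappa$ collects $a$ events before an independent process of rate 1 collects $m+1$. This happens exactly when the first process supplies at least $a$ of the first $a+m$ events, which proves (a). For later use, the case $\kappa=1$ and integration by parts give
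$$\int_0^\infty(1-G^2)\,dr=\int_0^\infty r\,d(G^2)=p(a,m).\tag{7}$$

**Part (b).** Now let $\sigma_j$ be the time at which arm $j$ reaches $a$. Let $\tau_j=\max_{k\ne j}\sigma_k$, and let $\tau$ be the second largest $\sigma_j$. Let $t_j$ be the first time $t\ge\tau_j$ with $\Lambda_j(t)\ge\min_{k\ne j}\Lambda_k(t)$, or $\infty$ if there is none.

An error by arm $j$ implies $t_j<\infty$ and $N_j(t_j)\le m$. The events $\{t_j<\infty,\ N_j(t_j)<a\}$ are disjoint, and $\tau_j=\tau$ on the $j$th of them. On that event $\Lambda_j(t_j)\ge V(\tau)$, where $V$ now denotes the second smallest mean. Conditioning as in (5) bounds the error probability by $\mathbb E\big[\frac{1-G}{1-H}(V(\tau))\big]$.

Choose $s_v$ with $V(s_v)=v$. If $V(\tau)<v$, then at least one of the two arms with the smallest means at $s_v$ has reached $a$ by that time. So $\mathbb P(V(\tau)<v)\le1-(1-H(v))^2$. The error probability is thus at most
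$$\int_0^\infty\frac{1-G}{1-H}\,2(1-H)\,dH=2\int_0^\infty(1-G)\,dH=p(a,m).$$

Finally, for two arms with equal unbounded means, both events say that one arm reaches $a$ before the other reaches $m+1$. This has probability $p(a,m)$. ∎

### A.4 Proof of Corollaries 2.2 and 2.3 (Validity and Rate)

Let $a_i$ be the smallest integer $a>m_i$ with $p(a,m_i)\le uw_i$. If $P(t)\le u$, then $A(t)\ge a_i$ and $B(t)\le m_i$ for some $i$. Theorem 2.1 bounds the probability of a false certificate by $\sum_iuw_i\le u$.

For the rate, let $n(t)$ be the total count. By the strong law, $A(t)/n(t)\to\theta_1$ and $B(t)/n(t)\to\theta_2$. Let $i(t)$ be the first index with $m_i\ge B(t)$. Then $m_{i(t)}/n(t)\to\theta_2$ and $\log(1/w_{i(t)})=o(n(t))$. By (2) and the homogeneity of $J$,
$$\liminf_{t\to\infty}\frac{-\log P(t)}{n(t)}\ge J(\theta_1,\theta_2)\qquad\text{a.s.},$$
which implies the claim. ∎

### A.5 Proof of Theorem 3.1 (The Integral Test)

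Two lemmas are needed. The first refines Appendix A.3(a), whose notation and reduction to unbounded means we keep, with $\kappa=1$.

**Lemma A.1.** *Fix $a\ge m+2$ and $c>0$. Let $t_*$ be the first time at which three arms have mean at least $c$, with $t_*=\infty$ if $d=2$.*

*(i) A witness $(t,j)$ with $\Lambda_j(t)\le c$ exists with probability at most $r(c)$.*

*(ii) A witness with $t\ge t_*$ exists with probability at most $3(1-G(c))\,p(a,m)$.*

*(iii) There is a deterministic pair of arms with the following property. For every other witness $(t,j)$, arm $j$ belongs to the pair, and the other member $k$ satisfies $\Lambda_k(t)\ge\Lambda_j(t)$.*

*Proof.* For (i), replace $W_j$ by $W_j\cap\{t:\Lambda_j(t)\le c\}$ in (5). The events $D_j$ remain disjoint, and $r(\Lambda_j(t_j))\le r(c)$.

For (ii), such a witness forces $\tau_j>t_*$, an event determined by the arms other than $j$. Inserting its indicator in (5) and (6) bounds the probability by
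$$\mathbb E\big[r(V(\tau))\mathbf 1\{\tau>t_*\}\big]=\int_0^\infty\mathbb P\big(V(\tau)>v,\ \tau>t_*\big)\,dr(v).$$
At time $\max(s_v,t_*)$, the three largest means are all at least $c$, and two of them are at least $v$. On the event in the integrand, some two of these three arms have at most $m$ events at that time. This has probability at most $3(1-G(v))(1-G(c))$. Now use $1-G\le1-G^2$ and (7).

For (iii), we have $t<t_*$ and $\Lambda_k(t)\ge\Lambda_j(t)>c$ for some $k\ne j$. The set of arms with mean at least $c$ is deterministic, increases with time, and has at most two members before $t_*$. ∎

**Lemma A.2.** *There are absolute constants $C$ and $M_0$ with the following property. Let $M\ge M_0$ be an integer, let $\frac14\log M\le b\le\log M$, and put $h=\sqrt{bM}$. The probability that, at some time, there is a leader whose certificate would be false, with*
$$M\le B(t)\le M+h/20\quad\text{and}\quad J(A(t),B(t))\ge b,$$
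*is at most $Ce^{-b}/\sqrt b$.*

*Proof.* By (2), the event implies $A(t)-B(t)\ge2h$. It therefore produces a witness for
$$a=\lceil M+2h\rceil,\qquad m=\lfloor M+h/20\rfloor.$$
Apply Lemma A.1 with $c=M+h/2$. By (2) and (3), as $M\to\infty$ and uniformly in $b$,
$$H(c)\le e^{-9b/8+o(b)},\qquad 1-G(c)\le e^{-81b/800+o(b)},\qquad p(a,m)\le e^{-1521b/1600+o(b)}.$$
Case (i) contributes at most $e^{-9b/8+o(b)}$, and case (ii) at most $e^{-1683b/1600+o(b)}$. Both are $o(e^{-b}/\sqrt b)$.

In case (iii), put $v=\Lambda_j(t)$. Then $\Pi_j(v)=A(t)$ and $\Pi_k(v)\le N_k(t)\le B(t)\le m$. If $v>a$, then $\Pi_k(a)\le m$. By (3), the probability of this for either member of the pair is at most $e^{-1521b/800+o(b)}$.

If $v\le a$, then $\sup_{x\le a}|\Pi_j(x)-\Pi_k(x)|\ge2h$. The pair is deterministic, so Lévy's maximal inequality bounds the probability of this by
$$4\,\mathbb P\big(\Pi(a)-\Pi'(a)\ge2h\big).$$
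Apply (4) with $z^2=2h^2/a=2b-o(1)$ to obtain $O(e^{-b}/\sqrt b)$. ∎

**The convergent case.** By Cauchy condensation, (1) gives
$$\sum_i \frac{2^{i/2}e^{-\beta(2^i)}}{i}<\infty.$$
In particular, $\beta(2^i)\ge\frac13\log2^i$ for large $i$. Put $b_i=\min\{\beta(2^i),\log2^i\}$. For large $i$, Lemma A.2 applies with $b=b_i$ to every integer $M\in[2^i,2^{i+1})$, and $O(2^{i/2}/\sqrt i)$ of its windows cover that range.

For any $L\ge0$, the probability of a false certificate with $B(t)\in[2^i,2^{i+1})$ is therefore at most a constant times
$$\frac{2^{i/2}e^{-b_i}}{i}\le\frac{2^{i/2}e^{-\beta(2^i)}}{i}+2^{-i/2}.$$
These bounds are summable, and they do not depend on $L$, $d$ or the mean functions. Given $\varepsilon>0$, choose $i_0$ so that their total over $i\ge i_0$ is at most $\varepsilon$.

For each $m<2^{i_0}$, apply Theorem 2.1 with the smallest $a>m$ such that $J(a,m)\ge L$. By (2), this level contributes at most $2e^{-L}$. Hence $R(\beta+L)\le\varepsilon+2^{i_0+1}e^{-L}$, which proves the first claim.

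**The divergent case.** The series for $\beta+L$ also diverges, so it suffices to show that $R(\beta)=1$. Define integers
$$\mu_1=3,\qquad \mu_{l+1}=\mu_l+\big\lceil5\sqrt{\mu_l\log\mu_l}\,\big\rceil.$$
During the time interval $(l-1,l]$, give arms $2l-1$ and $2l$ intensity $\mu_l$, and all other arms intensity zero. Their final counts $Y_l$ and $Y_l'$ are independent Poisson variables with mean $\mu_l$. Put $b_l=\beta(2\mu_l)$ and
$$F_l=\big\{Y_l-Y_l'\ge2\sqrt{\mu_l(b_l+1)}\big\}.$$

The terms of (1) with $2\mu_l\le m<2\mu_{l+1}$ sum to $O(e^{-b_l}/\sqrt{\log\mu_l})$. Hence $\sum_le^{-b_l}/\sqrt{\log\mu_l}=\infty$. The indices with $b_l>2\log\mu_l$ contribute a finite amount to this sum. For the remaining large indices, (4) shows that $\mathbb P(F_l)$ is at least a constant times $e^{-b_l}/\sqrt{\log\mu_l}$. The $F_l$ are independent. By the second Borel–Cantelli lemma, almost surely $F_l$ occurs for infinitely many $l$ with $b_l\le2\log\mu_l$.

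By (3) and the first Borel–Cantelli lemma, almost surely both $Y_l$ and $Y_l'$ lie within $2\sqrt{\mu_l\log\mu_l}$ of $\mu_l$ for all large $l$. The spacing of the $\mu_l$ then makes them the two largest counts at time $l$, for all large $l$. For such an $l$ with $b_l\le2\log\mu_l$, the event $F_l$ and (2) give
$$J(Y_l,Y_l')\ge\frac{b_l+1}{1+2\sqrt{(\log\mu_l)/\mu_l}}\ge b_l\ge\beta(Y_l').$$
Arm $2l-1$ is then certified, although it is tied with arm $2l$.

A false certificate thus occurs almost surely. Only $2l$ arms are used up to time $l$, so the error probability with finitely many arms approaches 1. Ties are not essential. A sufficiently small increase in the intensities of the finitely many even arms makes the certified arm strictly inferior, and changes the probability arbitrarily little. ∎

### A.6 Proof of Corollary 3.2 (The Bayes Factor Boundary)

For $a\ge m$, we have $O(a+1,m)/O(a,m)=2(\alpha+a)/(2\alpha+a+m)\ge1$, and $O(a,m)\to\infty$ as $a\to\infty$. Stirling's formula gives a constant $c_\alpha>0$ such that
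$$O(a,m)\ge c_\alpha\,e^{J(a,m)}/\sqrt m\qquad\text{for }1\le m\le a\le2m.$$

Let $\beta(m)=\frac12\log(m+1)+L$, where $L\ge0$ and $c_\alpha e^L\ge1/u$. Since $J(2m,m)$ grows linearly, for large $m$ the smallest $a>m$ with $J(a,m)\ge\beta(m)$ is at most $2m$. For these $m$, the inequality $J(a,m)\ge\beta(m)$ with $a>m$ therefore implies $O(a,m)\ge1/u$. Increasing $L$ extends the implication to the finitely many other $m$.

The Bayes factor rule thus certifies whenever the threshold rule $\beta$ does. The series (1) diverges for this $\beta$, so Theorem 3.1 applies. ∎

### A.7 Proof of Theorem 4.1 (Exact Level under Proportionality)

Say that a finite sequence of labels *crosses* if the two largest counts of some prefix lie in $\mathcal C$. Let $Q(a,m)=Q(m,a)$ be the probability that a uniformly random ordering of $a$ heads and $m$ tails crosses. Then $Q(0,0)=0$ and $Q=1$ on $\mathcal C$. For all other $a\ge m$, conditioning on the last toss gives
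$$Q(a,m)=\frac{a\,Q(a-1,m)+m\,Q(a,m-1)}{a+m},\tag{8}$$
where a term with coefficient zero is omitted.

**Step 1.** *If $a\ge m\ge1$, then $Q(a,m)\le Q(a+1,m-1)$.*

Use induction on $a+m$. The claim is trivial if $(a+1,m-1)\in\mathcal C$. Otherwise, by monotonicity, neither pair is in $\mathcal C$. We have $Q(a-1,m)\le Q(a,m-1)$, by induction if $a>m$ and by symmetry if $a=m$. If $m\ge2$, induction also gives $Q(a,m-1)\le Q(a+1,m-2)$. Applying (8) to both pairs yields
$$Q(a,m)\le Q(a,m-1)\le Q(a+1,m-1).$$

In particular, $Q(m,m)$ is the smallest conditional crossing probability for $2m$ fair tosses given their counts. Hence $Q(m,m)\le u(\mathcal C)$.

**Step 2.** *A uniformly random ordering of any multiset of labels whose two largest counts are $(a,m)$ crosses with probability at most $Q(a,m)$.*

Use induction on the size $n$ of the multiset. We may assume $n\ge1$ and $(a,m)\notin\mathcal C$. Delete the last label. It suffices to show that this does not increase the expected value of $Q$ at the two largest counts.

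If $a=m$, the pair is unchanged or becomes $(a,a-1)$, and $Q(a,a-1)=Q(a,a)$ by (8).

If $a>m$, the pair becomes $(a-1,m)$ with probability $a/n$. When the runner-up is unique, the pair becomes $(a,m-1)$ with probability $m/n$ and is otherwise unchanged. The expectation then equals $Q(a,m)$ by (8). When the runner-up is not unique, the move to $(a,m-1)$ is impossible. The expectation is then at most $Q(a,m)$, because Step 1 and (8) give $Q(a-1,m)\le Q(a,m)$.

**Step 3.** Fix $n$, and let $\ell\in\{0,\dots,n\}$ be the last time up to $n$ at which the two largest counts are equal. The event $\{\ell=i\}$ depends only on the counts at time $i$ and the later labels. Given these, the first $i$ labels are in uniformly random order. By Steps 1 and 2, the sequence crosses by time $\ell$ with probability at most $u(\mathcal C)$. Letting $n\to\infty$ gives
$$\mathbb P(\text{the two largest counts enter }\mathcal C\text{ and are later tied})\le u(\mathcal C).$$

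If a leader $j$ is not the unique maximizer of $\theta$, then $\theta_k\ge\theta_j>0$ for some $k\ne j$. The count of $k$ minus the count of $j$ is a random walk with steps in $\{-1,0,1\}$ and nonnegative drift. Almost surely it is nonnegative infinitely often. Since counts change one at a time, the two largest counts are tied at some later time. This proves the bound. The equality case is the definition of $u(\mathcal C)$. ∎

### A.8 Proof of Proposition 5.1 (Feedback)

Choose $a\ge2$ with $J(a,1)\ge\beta(1)$. Run arms $1,\dots,d-1$ one at a time at unit intensity, switching each off at its first event. Their integrated intensities are independent standard exponential variables $E_1,\dots,E_{d-1}$.

Then run arm $d$ at unit intensity until it has $a$ events. Its integrated intensity is an independent $\mathrm{Gamma}(a)$ variable $\Gamma$, and the rule certifies it. The certificate is false when $\Gamma\le\max_iE_i$, and the probability of this tends to 1 as $d\to\infty$. ∎
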